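# On the Trade-off between Queries, Size and Depth in Exact Learning, and Tight Bounds for Promise Majority

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider exact learning of a class $C$ of concepts over $\{0,1\}^n$ when equivalence queries must be formulae built from concepts by unions and intersections. Kannan showed that size $\Theta((n/\log n)^2)$ is necessary and sufficient for polynomially many queries. We determine how the size depends on the number of queries and on the depth.

With $R\log_2|C|$ queries, $R>1$ constant, the worst-case size at each fixed depth $d\ge3$ is $n^2(\ln^{(d-3)}n)^{\alpha+o(1)}$, for an explicit $\alpha>0$ depending on $R$. Quadratic size first becomes possible at depth $\ln^*n\pm O(1)$. For growing $R$ and unrestricted depth the size is $(1+o(1))(n/\log_2R)^2$. The depth 3 bound holds even when complements are allowed. Its proof gives the exact exponent for depth 3 circuits computing promise majority, closing the gap between Ajtai's upper bound and Cook's lower bounds.

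## 1 Introduction

In Angluin's model [2] a learner must identify an unknown concept from a known class $C$. A *membership query* asks for the value of the concept at a point. An *equivalence query* proposes a hypothesis, and the teacher either accepts it or returns a point on which it is wrong. If all hypotheses are permitted, about $\log_2|C|$ queries suffice, since the learner can propose the majority vote of the concepts not yet ruled out.

That vote may be very complicated. Kannan [11] asked how many unions and intersections of concepts a hypothesis really needs. Over the domain $\{0,1\}^n$ he showed that formulae of size $O((n/\log n)^2)$ allow learning in $O(n\log|C|)$ queries, and that size $o((n/\log n)^2)$ does not always allow polynomially many. Bshouty, Cleve, Gavaldà, Kannan and Tamon [5] obtained related algorithms that use only equivalence queries. Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [9] characterized learnability with polynomially many queries. Hanneke, Livni and Moran [7] showed that sparse majority votes come within a constant factor of the optimal number of equivalence queries.

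These results do not determine the formula size required for a given number of queries, and in particular the cost of keeping hypotheses shallow. Suppose the learner is allowed $R\log_2|C|$ queries. Put

$$\epsilon=1-2^{-1/R},\qquad \alpha=\frac{\ln(1/(1-\epsilon))}{\ln((1-\epsilon)/\epsilon)}. \tag{1}$$

Our main results, stated precisely in Theorems 1 and 4, are as follows.

1. For constant $R>1$ and constant $d\ge3$, the size needed at depth $d$ is $n^2(\ln^{(d-3)}n)^{\alpha+o(1)}$. For example, with $2\log_2|C|$ queries it is about $n^{2.393}$ at depth 3 and about $n^2(\ln n)^{0.393}$ at depth 4.
2. At depth 3 the exponent $2+\alpha$ does not change if complements are allowed.
3. At unrestricted depth the size is $\Theta((n/\log_2R)^2)$, with leading constant 1 when $R\to\infty$. The least depth at which this order is attained is $\ln^*n-\ln^*R\pm O(1)$.
4. Depth 3 circuits for $\epsilon$-promise majority on $N$ bits, monotone or not, need $N^{2+\alpha-o(1)}$ wires. Monotone formulae for it need superquadratic size at every constant depth.

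The upper bounds use only equivalence queries, while the lower bounds allow both kinds of query.

The closest earlier work on item 4 is by Cook [6], following Viola [14]. At depth 3 Cook proved the exponent $2+\frac{\ln(1-\epsilon)}{\ln\epsilon}$ for monotone circuits and $2+\frac{\ln(1-\epsilon^2)}{2\ln\epsilon}$ for general circuits. For $\epsilon=1/3$ these are about $2.369$ and $2.054$. We raise both to $2+\alpha\approx2.585$, which Ajtai's construction [1] attains.

Our constructions use the classical amplification method of Moore and Shannon [12], Ajtai [1], Valiant [13] and Boppana [4]. The size lower bound in item 3 is Kannan's argument with its constants tracked. The main new ingredients are an exposure argument for DNFs with negations (Lemma 4) and a bound on how fast a nearly optimal formula can amplify from one level to the next (Lemma 7).

## 2 General Framework

### 2.1 The Model

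A concept is a function $\{0,1\}^n\to\{0,1\}$. A *formula* is a tree of AND and OR gates of any positive fan-in, whose leaves are variables or negated variables. It is *monotone* if no variable is negated. Its *size* $|F|$ is the number of leaves, and its *depth* is the largest number of gates on a path. A *hypothesis* is obtained by substituting concepts from the class for the variables.

Learners are deterministic and computationally unrestricted, and must output the target after their last query. Let $S_d=S_d(n,m,R)$ be the least $s$ such that every class of at most $2^m$ concepts can be learned in $Q=\lceil Rm\rceil$ queries with monotone hypotheses of depth at most $d$ and size at most $s$. We write $S_\infty$ when depth is unrestricted and $S_d^\pm$ when negations are allowed.

Throughout, $n\to\infty$, and the integer $m$ and the real number $R$ satisfy

$$m/\ln n\to\infty,\qquad Rm\le n^{O(1)},\qquad R\ge R_0$$

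for a constant $R_0>1$. We write $\log$ for $\log_2$ and $\ln^{(j)}$ for the $j$-fold natural logarithm, with $\ln^{(0)}n=n$. The least $j$ with $\ln^{(j)}n\le1$ is $\ln^*n$.

**Theorem 1.** *Let $\alpha$ be given by (1).*

*(a) If $R$ and $d\ge3$ are constants, then*
$$S_d=n^2(\ln^{(d-3)}n)^{\alpha+o(1)}\qquad\text{and}\qquad S_3^\pm=n^{2+\alpha+o(1)}.$$

*(b) $S_\infty=\Theta((n/\log R)^2)$, and this order is attained at depth $\ln^*n-\ln^*R+O(1)$. Conversely, for every constant $K$, the bound $S_d\le K(n/\log R)^2$ implies $d\ge\ln^*n-\ln^*R-O(1)$.*

*(c) If $R\to\infty$, then $S_\infty=(1+o(1))(n/\log R)^2$. If $R\ge n^{\Omega(1)}$, the same estimate holds for $S_3$, and $S_3^\pm=\Theta((n/\log n)^2)$.*

### 2.2 Amplifiers

For $0<\epsilon<1/2$ put
$$p=1-\epsilon,\qquad \rho=p/\epsilon,\qquad \lambda=\ln(1/\epsilon),\qquad \alpha=\ln(1/p)/\ln\rho .$$
Then $\lambda=(1+\alpha)\ln\rho$. Let $\Pr_q$ refer to independent input bits, each equal to 1 with probability $q$. For a boolean function $f$ define
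$$u(f)=-\ln\Pr\nolimits_\epsilon[f=1],\qquad v(f)=-\ln\Pr\nolimits_p[f=0].$$

An *$h$-amplifier* is a function with $u,v\ge h$. Let $A_d(h,\epsilon)$ be the least size of a monotone formula of depth at most $d$ computing one. Define $A_d^\pm$ likewise, with negations allowed.

We use two facts repeatedly.

* **Duality.** Exchanging AND with OR exchanges $u$ with $v$.
* **Restriction.** Fixing $b$ variables lowers each of $u$ and $v$ by at most $\lambda b$. Indeed, the fixed values have probability at least $\epsilon^b$ under both distributions.

### 2.3 Probabilistic Inequalities

Harris's inequality [8] says that, for independent bits, the probability that several decreasing events all occur is at least the product of their probabilities. Hoeffding's inequality [10] says that a sum of $N$ independent bits exceeds its mean by $\gamma N$ or more with probability at most $e^{-2\gamma^2N}$.

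## 3 Learning Concept Classes

### 3.1 An Algorithm Using an Amplifier

This is the sampling argument of [11, 5].

**Lemma 1.** *With $\epsilon=1-2^{-1/R}$ we have $S_d\le A_d((n+1)\ln2,\epsilon)$, using only equivalence queries.*

**Proof.** Let $V$ be the set of concepts consistent with the answers so far. Substitute independent uniform members of $V$ for the variables of the amplifier. Suppose at least $(1-\epsilon)|V|$ of the concepts take the same value at $x$. By monotonicity, the hypothesis takes the other value at $x$ with probability at most $2^{-n-1}$. Hence some substitution is right at all such points, and the learner proposes it.

A counterexample leaves fewer than $(1-\epsilon)|V|$ concepts. After $Q$ counterexamples fewer than $2^m(1-\epsilon)^Q\le1$ would remain. So one of the first $Q$ hypotheses is accepted. ∎

### 3.2 Formulae of Fixed Depth

Let $B_d(y,z)$ be $1/(yz)$ times the least size of a monotone formula of depth at most $d$ with $u\ge y$ and $v\ge z$. By duality $B_d$ is symmetric. Also $A_d(h,\epsilon)=h^2B_d(h,h)$.

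For $z\ge2$, take the OR of $k=\lceil zp^{-w}\rceil$ ANDs on disjoint sets of $w=\lceil\ln(6z)/\ln\rho\rceil$ variables. It has $v\ge kp^w\ge z$. Under $\Pr_\epsilon$ it accepts with probability at most $k\epsilon^w\le1/3$, so $u\ge1$. Therefore
$$B_2(1,z)=O(z^\alpha\ln z), \tag{2}$$
uniformly for $\epsilon$ in any closed subinterval of $(0,1/2)$. The next lemma adds further levels.

**Lemma 2.** *Let $r\ge1$ and $y_{-1}=y_0=h$. Suppose that $1\le y_{j+1}\le y_{j-1}$ and $\ln(4y_{j-1})\le y_j$ for $0\le j<r$. Then for some $z$ with $y_{r-1}\le z\le y_{r-1}+\ln(4y_{r-2})$,*
$$B_{d+r}(h,h)\le B_d(y_r,z)\prod_{j=0}^{r-1}\Big(1+\frac{y_{j+1}}{y_{j-1}}\Big)\Big(1+\frac{\ln(4y_{j-1})}{y_j}\Big). \tag{3}$$

**Proof.** Taking the AND of $k$ copies of a formula on disjoint variables multiplies $u$ by $k$ and lowers $v$ by at most $\ln k$. For $1\le x\le z$, the choice $k=\lceil z/x\rceil\le2z$ gives, at every depth $i$,
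$$B_{i+1}(y,z)\le\Big(1+\frac xz\Big)\Big(1+\frac{\ln(2z)}y\Big)B_i\big(x,\,y+\ln(2z)\big).$$
Put $z_0=h$ and $z_{j+1}=y_j+\ln(2z_j)$. By induction $y_{j-1}\le z_j\le2y_{j-1}$. Apply the inequality to $(x,y,z)=(y_{j+1},y_j,z_j)$ for $j=0,\dots,r-1$, and take $z=z_r$. ∎

Fix $\epsilon$ and $d\ge3$. Take $r=d-2$, $y_r=1$, and $y_j=\ln(4y_{j-1})$ for $1\le j<r$. The product in (3) is at most $4^r$, and $z=O(\ln^{(d-3)}h)$. Starting from (2) we get
$$A_d(h,\epsilon)=O\big(h^2(\ln^{(d-3)}h)^\alpha\,\ln^{(d-2)}h\big). \tag{4}$$
For $d=3$ this is Ajtai's construction.

### 3.3 Formulae of Optimal Size

Now let $\epsilon$ vary, staying bounded away from $1/2$, with $\lambda=O(\ln h)$. Let $\theta_0$ be a large absolute constant, so that in particular $\ln^2(4y)\le\sqrt y$ for $y\ge\theta_0$. Put $\theta=\max(\theta_0,e^{\sqrt\lambda})$, which is $h^{o(1)}$. Starting from $y_0=h$, define
$$y_j=\max\big(\theta,\ \ln^2(4y_{j-1})\big),$$
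and stop at the first $k\ge1$ with $y_k=\theta$. By induction, $y_j\le\max(\theta,(4\ln^{(j)}h)^2)$ as long as $\ln^{(j)}h\ge3$. Hence
$$k\le\ln^*h-\ln^*(1/\epsilon)+O(1).$$

We finish the sequence in one of two ways.

* If $e^{\sqrt\lambda}<\theta_0$, put $r=k+1$ and $y_r=1$. Here $z\le2\theta_0$ and $\lambda=\Theta(1)$, so (2) gives $B_2(1,z)=O(\lambda^{-2})$.
* Otherwise put $r=k+2$, $y_{k+1}=\lambda-\ln(4\theta)$ and $y_{k+2}=\lambda$. Here $\lambda-\ln(4\theta)\le z\le\lambda$. A single variable has $u=v=\lambda$, so $B_0(\lambda,z)=(1+O(\lambda^{-1/2}))\lambda^{-2}$.

In both cases the hypotheses of Lemma 2 hold. The factor for $j=0$ in (3) is $1+o(1)$. For $1\le j\le k$ we have $y_{j+1}\le\sqrt{y_{j-1}}$ and $y_j\ge\ln^2(4y_{j-1})$, so the factor is $1+O(1/\ln y_{j-1})$. The numbers $\ln y_{k-1},\ln y_{k-2},\dots,\ln y_0$ exceed $\ln\theta$ and at least double at each step. The factor for $j=k+1$, if present, is $1+O(1/\ln\theta)$. The whole product is therefore $1+o(1)+O(1/\ln\theta)$.

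Consequently
$$A_{k+3}(h,\epsilon)=O(h^2/\lambda^2),\qquad\text{and}\qquad A_{k+2}(h,\epsilon)\le(1+o(1))\,h^2/\lambda^2\ \text{ if }\epsilon\to0. \tag{5}$$
If $\lambda=\Omega(\ln h)$, then $k=1$ for large $h$, so the second bound holds at depth 3.

## 4 Lower Bounds

We first show that a learner cannot do much better than use an amplifier. We then bound the size of amplifiers.

### 4.1 A Hard Concept Class

We use Kannan's random class [11], with its bias matched to the number of queries. The teacher's strategy goes back to Angluin [3].

**Lemma 3.** *Fix $0<\gamma<1/2$, and put $\epsilon'=1-2^{-(1-\gamma)/R}$ and $h'=(1-\gamma)n\ln2$. For large $n$ and every $d\le\infty$,*
$$S_d\ge\min\{A_d(h',\epsilon'),\ 2^{\gamma n/2}\}.$$
*The same holds for $S_d^\pm$ and $A_d^\pm$.*

**Proof.** Let $s$ be the minimum on the right. A literal is not an $h'$-amplifier for large $n$, so $s>1$. Let $\chi(x)$ be the first bit of $x$. Choose concepts $c_1,\dots,c_{2^m}$ by letting each value $c_i(x)$ differ from $\chi(x)$ independently with probability $\epsilon'$. There are two bad events.

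The first is that, for some sequence of $Q+1$ points, no concept agrees with $\chi$ on all of them. Since $2^m(1-\epsilon')^{Q+1}\ge2^{\gamma m-2}$, its probability is at most $2^{n(Q+1)}\exp(-2^{\gamma m-2})=o(1)$.

The second is that some permitted hypothesis of size less than $s$ equals $\chi$. Regard a hypothesis as a formula in $2^m$ variables, one for each concept. At bias $\epsilon'$ it has $u<h'$ or $v<h'$. So on one half of the domain it errs at each point independently with probability more than $2^{-(1-\gamma)n}$. It equals $\chi$ with probability at most $\exp(-2^{\gamma n-1})$. Formulae of size less than $s$ compute only $2^{O(sm)}$ functions, so this event also has probability $o(1)$.

Fix a class for which neither event occurs. The teacher answers membership queries according to $\chi$. It answers each equivalence query with a point where the hypothesis differs from $\chi$. After at most $Q$ queries the learner names a concept. This concept is a hypothesis of size 1, so it differs from $\chi$ at some point. Some concept agrees with $\chi$ at that point and at all points used in the answers. It is consistent with every answer and is not the concept named, so the learner fails. ∎

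### 4.2 A Lemma on DNFs

The DNF behind (2) has about $z^{1+\alpha}$ terms and $v\approx z$. We show that neither overlapping terms nor negations improve this exponent, even if the DNF rejects with only a small probability under $\Pr_\epsilon$.

**Lemma 4.** *Fix $\epsilon$. Let $G$ be a DNF, with negations allowed, having at most $s$ terms and at most $N$ variables, where $s,N\ge2$. If $\Pr_\epsilon[G=0]\ge\eta>0$, then*
$$v(G)=O\big(s^{1/(1+\alpha)}\Lambda^3\big),\qquad\text{where }\Lambda=\ln(8sN/\eta).$$

**Proof.** Put $w=\lceil(\ln s)/\lambda\rceil$. Then
$$sp^w\le\rho^w\le\rho\,s^{1/(1+\alpha)}.$$
Draw $x$ from $\Pr_p$. Obtain $y\le x$ by keeping each 1 of $x$ independently with probability $1/\rho$. Then $y$ has distribution $\Pr_\epsilon$.

We move a point $z$ from $x$ towards $y$. Initially $z=x$ and no variable is *exposed*. While $G(z)=1$, perform the following step.

> Let $T$ be the first term true at $z$, and let $P$ be the set of its unnegated variables that are not yet exposed. Expose them, and set $z_i=y_i$ for $i\in P$. If $T$ is still true, abort.

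At all times $y\le z\le x$, and $z$ agrees with $y$ on the exposed variables. If the process aborts, all unnegated variables of $T$ are 1 in $y$. Its negated variables are 0 in $z$ and hence in $y$. Thus $G(y)=1$.

A step that does not abort sets an unnegated variable of $T$ to 0, so $T$ is never chosen again. Other terms may become true, but the process must end. It follows that with probability at least $\eta$ it ends without aborting, at a point with $G(z)=0$.

Call a step *short* if $|P|\le w$ and *long* otherwise. Put $r=\lceil8\rho^w\Lambda\rceil$ and $b=\Lambda/\ln(1/p)$. Each of the following three events has probability at most $\eta/8$.

1. *At least $r$ short steps do not abort.* Given $x$ and the past, a short step aborts with probability $\rho^{-|P|}\ge\rho^{-w}$. So the event has probability at most $\exp(-r\rho^{-w})\le e^{-\Lambda}$.
2. *At least $r$ long steps do not abort.* The sets $P$ of different steps are disjoint. So there are $r$ distinct terms which together have more than $rw$ distinct unnegated variables, all equal to 1 in $x$. A union bound over sets of $r$ terms gives probability at most $(es/r)^rp^{rw}\le(e\rho^w/r)^r\le e^{-\Lambda}$.
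3. *Some term has more than $b$ distinct unnegated variables, all equal to 1 in $x$.* The probability is at most $sp^b=se^{-\Lambda}$.

Outside these events, a run that does not abort changes at most $D=\lfloor2rb\rfloor$ coordinates. So with probability at least $\eta/2$, the point $x$ lies above a zero $z$ of $G$ at distance at most $D$.

Under $\Pr_p$, such an $x$ is at most $\rho^D$ times as likely as $z$. Each $z$ serves at most $(N+1)^D$ points $x$. Hence
$$\eta/2\le\big((N+1)\rho\big)^D\,\Pr\nolimits_p[G=0].$$
Since $D=O(\rho^w\Lambda^2)$, taking logarithms proves the lemma. ∎

### 4.3 Depth 3 with Complements

By duality, and after merging adjacent gates of the same type, we may write a depth 3 formula as an AND of DNFs $G_1,G_2,\dots$. Both proofs below dispose of a DNF by satisfying one narrow term, as in [14, 6].

**Theorem 2.** *Fix $\epsilon$. Let $F=\bigwedge_iG_i$ be an $h$-amplifier on at most $L$ variables, where the numbers of terms of the DNFs $G_i$ sum to at most $L$. Then*
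$$L=\Omega\big(h^{2+\alpha}/(\ln h)^{5+4\alpha}\big).$$
*In particular $A_3^\pm(h,\epsilon)\ge h^{2+\alpha-o(1)}$.*

**Proof.** We may assume $L\le h^{2+\alpha}$. Call $G_i$ *large* if it has more than $s=(h/\ln^4h)^{1+\alpha}$ terms. It suffices to show that more than $\gamma h/\ln h$ of the DNFs are large, for a small constant $\gamma>0$. Suppose not.

As long as at most $h/(2\lambda)$ variables have been fixed, the restricted $F$ has $u,v\ge h/2$. Each restricted $G_i$ then has $v\ge h/2$, so it is true with probability at least $1/2$ under $\Pr_p$. One of its terms therefore has probability at least $1/(2L)$. That term is satisfiable and involves at most $\ln(2L)/\ln(1/p)=O(\ln h)$ free variables.

Go through the large DNFs, fixing variables to satisfy such a term in each. If $\gamma$ is small enough, we never fix more than $h/(2\lambda)$ variables.

The final restriction of $F$ is 0 with probability at least $1/2$ under $\Pr_\epsilon$. There are at most $L$ DNFs and the large ones are now identically 1. So some restricted $G_i$ with at most $s$ terms has $\Pr_\epsilon[G_i=0]\ge1/(2L)$. Lemma 4 gives $v(G_i)=O(h/\ln h)$, contradicting $v(G_i)\ge h/2$. ∎

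For small $\epsilon$ a simpler bound will be enough.

**Lemma 5.** *For every $\epsilon$, $A_3^\pm(h,\epsilon)\ge h^2/(4\lambda^2)$.*

**Proof.** Put $t=h/\lambda$. An $h$-amplifier $F=\bigwedge_iG_i$ cannot be made constant by fixing fewer than $t$ variables. Suppose $|F|<t^2/4$. We treat the $G_i$ in turn, keeping fewer than $t/2$ variables fixed.

If the restricted $G_i$ is identically 1, skip it. Otherwise choose one of its zeros, and from each satisfiable term choose a literal that is false there. Fixing these literals would make $F$ identically 0. So $G_i$ has more than $t/2$ satisfiable terms, and one of them has at most $2|G_i|/t$ literals. Satisfy that term.

In total we fix at most $2|F|/t<t/2$ variables and make $F$ identically 1, a contradiction. ∎

### 4.4 Monotone Formulae of Any Depth

In this subsection all formulae are monotone. They contain no constants, so $0<u,v<\infty$. Put $\Phi=uv$. The following is Kannan's lemma [11], with Harris's inequality accounting for repeated variables.

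**Lemma 6.** *If $F$ is the OR or the AND of $F_1,\dots,F_k$, then $\Phi(F)\le\sum_i\Phi(F_i)$. Hence $\Phi(F)\le\lambda^2|F|$ and $A_\infty(h,\epsilon)\ge h^2/\lambda^2$.*

**Proof.** For an OR we have $u(F)\le u(F_i)$ for each $i$, and $v(F)\le\sum_iv(F_i)$ by Harris's inequality. The AND case is dual. A variable has $\Phi=\lambda^2$. ∎

We now study formulae for which this bound is nearly attained. For $K\ge1$, call $F$ *$K$-efficient* if $K\Phi(F)\ge\lambda^2|F|$. Let $M_j(K)$ be the supremum of $\max(u,v)$ over $K$-efficient formulae of depth at most $j$. It is nondecreasing in $j$ and $K$, and is at least $\lambda$.

By Lemma 6, the top gate of a $K$-efficient formula has a $K$-efficient input. If $F$ is $K$-efficient, has depth at most $j+1$, and has an OR on top, then
$$u(F)\le M_j(K)\qquad\text{and}\qquad\Pr\nolimits_\epsilon[F=0]\ge\frac1{2K}. \tag{6}$$
The first inequality comes from the efficient input. For the second, $v(F)\le\lambda|F|$ because $F$ rejects the all-zero point. Efficiency then gives $u(F)\ge\lambda/K\ge(\ln2)/K$, and $1-2^{-1/K}\ge1/(2K)$.

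By (6) and its dual, an $h$-amplifier of depth at most $d$ and size at most $Kh^2/\lambda^2$ satisfies
$$h\le M_{d-1}(K). \tag{7}$$

It remains to bound $M_j$. An AND of $w$ distinct variables has $u=w\lambda$ and $v=-\ln(1-p^w)\le\lambda p^{w-1}$, since $-\ln(1-t)/t$ is increasing. If it is $K$-efficient, then $p^{w-1}\ge1/K$. With the dual case this gives
$$M_1(K)\le\lambda\big(1+\epsilon^{-1}\ln K\big). \tag{8}$$

**Lemma 7.** *Let $j\ge1$, $0<\delta\le1/2$ and $W=M_j(K/(1-\delta))$. Then*
$$M_{j+1}(K)\le3\delta^{-1}K\ln(2K)\,W^2e^W.$$

**Proof.** Put $K'=K/(1-\delta)$. By duality it suffices to consider a $K$-efficient $F$ of depth at most $j+1$ with an OR on top. By (6), $u(F)\le W$, which is below the claimed bound. Write $v=v(F)$.

Suppose we set at most $\delta v/\lambda$ variables to 0 and simplify. This does not increase the size or decrease $u$, and the new value of $v$ is at least $(1-\delta)v>0$. The result is therefore a nonconstant $K'$-efficient OR of formulae of depth at most $j$. It has a $K'$-efficient input $G$, for which
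$$\Pr\nolimits_\epsilon[G=1]\ge e^{-W},\qquad |G|\le K'W^2/\lambda^2.$$
Moreover $G$ implies the original $F$, because $F$ is monotone and we have only set variables to 0.

Start with no variables set. Repeatedly find such a $G$ and set all its variables to 0. This yields $r\ge\delta\lambda v/(K'W^2)$ formulae on disjoint sets of variables, each implying $F$. By independence and (6),
$$\frac1{2K}\le\Pr\nolimits_\epsilon[F=0]\le\exp(-re^{-W}).$$
Thus $r\le e^W\ln(2K)$. Since $K'/\lambda\le2K/\ln2\le3K$, the bound on $v$ follows. ∎

**Theorem 3.** *(a) For fixed $\epsilon$ and fixed $d\ge3$,*
$$A_d(h,\epsilon)\ge h^2(\ln^{(d-3)}h)^{\alpha-o(1)}.$$

*(b) For every $\epsilon$, if $A_d(h,\epsilon)\le Kh^2/\lambda^2$, then $d\ge\ln^*h-\ln^*(1/\epsilon)-O(1)$, where the constant depends only on $K$.*

**Proof.** (a) We use Lemma 4 at depth 2 and Lemma 7 above it. Let $F$ be a $K$-efficient DNF with $v=v(F)\ge2$. By (6) and (8), $u(F)=O(\ln(2K))$, and so $|F|=O(Kv\ln(2K))$. Lemma 4 with $\eta=1/(2K)$ gives
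$$v^{1+\alpha}=O\big(Kv\,\ln^{4+3\alpha}(2Kv)\big).$$
Hence $v\le K^{1/\alpha+o(1)}$ as $K\to\infty$. By duality, $M_2(K)\le K^{1/\alpha+o(1)}$.

Lemma 7 with $\delta=1/2$ gives
$$\ln M_{j+1}(K)\le3M_j(2K)+O(\ln(2K)).$$
So for fixed $j\ge2$, $M_j(K)$ is at most the $(j-2)$-fold exponential of $K^{1/\alpha+o(1)}$. Take $K=\lambda^2A_d(h,\epsilon)/h^2$. By (7), $K\to\infty$ with $h$, and $\ln^{(d-3)}h\le K^{1/\alpha+o(1)}$.

(b) We may assume $d\ge2$. Put $K_{d-1}=K$ and $K_j=K_{j+1}/(1-2^{-j})$ for $1\le j\le d-2$. Since $\prod_{j\ge1}(1-2^{-j})>1/4$, every $K_j$ is at most $4K$. Let
$$W_1=\max\{C,\ \lambda(1+\epsilon^{-1}\ln(4K))\},\qquad W_{j+1}=e^{2W_j},$$
where $C$ is a large constant depending on $K$. Then $W_j\ge2^j$, and $12\cdot2^jK\ln(8K)\,W_j^2\le e^{W_j}$ for all $j$.

By (8) and Lemma 7 with $\delta=2^{-j}$, induction gives $M_j(K_j)\le W_j$. Hence $h\le W_{d-1}$ by (7). As $4W_{j+1}\le e^{4W_j}$, we conclude that
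$$\ln^*h\le d+\ln^*(4W_1)\le d+\ln^*(1/\epsilon)+O(1).\qquad∎$$

### 4.5 Proof of Theorem 1

The upper bounds follow from Lemma 1 with (4) and (5). Here $h=(n+1)\ln2$ and $\lambda=\ln R+O(1)$, so $h/\lambda=\Theta(n/\log R)$. When $R\to\infty$ we have $h/\lambda=(1+o(1))\,n/\log R$.

For the lower bounds apply Lemma 3. All the claimed bounds are polynomial in $n$, so the term $2^{\gamma n/2}$ plays no role. Note that $\ln(1/\epsilon')=\ln R+O(1)$.

* Part (a) follows from Theorems 2 and 3(a) on letting $\gamma\to0$, because $\alpha$ is continuous in $\epsilon$.
* Part (b) follows from Lemma 6 and Theorem 3(b), with $\gamma=1/4$.
* Part (c) follows from Lemma 6 on letting $\gamma\to0$, and from Lemma 5. ∎

## 5 Bounds on the Size of Formulae for Promise Majority

A function of $N$ bits computes *$\epsilon$-promise majority* if it is 0 on inputs with fewer than $\epsilon N$ ones and 1 on inputs with fewer than $\epsilon N$ zeros. Kannan's $\Omega(N^2)$ bound for monotone formulae applies to these functions. At bounded depth we can replace it by tight superquadratic bounds. A depth 3 circuit here has three alternating layers of gates, with literals as inputs.

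**Theorem 4.** *Fix $0<\epsilon<1/2$, and let $\alpha$ be as in Section 2.2.*

*(a) The least number of wires in a depth 3 circuit for $\epsilon$-promise majority is $N^{2+\alpha+o(1)}$, with or without negations.*

*(b) For fixed $d\ge3$, the least size of a monotone depth $d$ formula for it is $N^2(\ln^{(d-3)}N)^{\alpha+o(1)}$.*

*(c) Monotone formulae of size $O(N^2)$ exist at depth $\ln^*N+O(1)$, and any such formulae have depth at least $\ln^*N-O(1)$.*

**Proof.** For the upper bounds, take a monotone $N$-amplifier from (4) or (5). Replace each of its variables by an independently and uniformly chosen input variable. Each input satisfying the promise is misclassified with probability at most $e^{-N}$. Since $2^Ne^{-N}<1$, some choice is correct on all of them.

For the lower bounds, fix $0<\epsilon'<\epsilon$. By Hoeffding's inequality, a function computing $\epsilon$-promise majority is a $2(\epsilon-\epsilon')^2N$-amplifier at bias $\epsilon'$. A depth 3 circuit with $L$ wires, or its dual, has the form required in Theorem 2. Apply Theorems 2 and 3, and for (a) and (b) let $\epsilon'\to\epsilon$. ∎

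## 6 Conclusions and Open Problems

Depth and queries can be traded against each other at a definite rate. With a polynomial factor more queries than the majority vote needs, depth 3 already gives the optimal monotone size, including its leading constant. With only a constant factor more, no constant depth gives the optimal order, and a single exponent $\alpha$ governs the loss at every depth from 3 on.

Our lower bounds allow complements only at depth 3. Lemma 6 and the proof of Lemma 7 use monotonicity, and we do not know whether deeper formulae with complements can have size $o((n/\log R)^2)$. Kannan's question about non-monotone formulae therefore remains open in general. It would also be interesting to find the leading constant of $S_\infty$ for fixed $R$.
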